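# A Short Proof of Uniqueness for Macroeconomic State-Space DAGs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the main theorem of Hall-Hoffarth (2022): a DAG that is faithful to the state-space solution of a DSGE model is the only faithful DAG meeting two conditional independence conditions and the minimum state variable criterion. The original proof examines six ways of misclassifying a variable. The proof given here follows a single arrow, has no cases, and also covers models with zero restrictions. Two supplementary propositions, not used in the proof, treat rival models that merely pass the tests and models whose exact equations make faithfulness fail.

**JEL**: C32; E17

**Keywords**: DAG, DSGE, Faithfulness, Identification, State Variable

## 1 Introduction

Causal discovery can recover a model from observational data only if no rival model implies the same observable restrictions. For the log-linear solution of a Dynamic Stochastic General Equilibrium (DSGE) model, the object to be recovered is the division of the variables into exogenous states, endogenous states and controls. Hall-Hoffarth (2022) represents each such division by a Directed Acyclic Graph (DAG) and searches among them using conditional independence tests. The basis for this search is Theorem 2 of that paper, which states that the *valid* DAG is unique.

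The original proof takes a variable that two DAGs classify differently and works through the six ordered pairs of types, setting one of three selection criteria against each. I compare arrows instead. Two faithful DAGs can disagree about an arrow only if it lies within a period. Such an arrow starts at an exogenous state, and the lag of that state reveals its direction. The argument uses none of the three criteria, and it needs neither linearity nor normality.

Section 2 sets out the definitions and earlier work. Section 3 states the theorem and discusses its scope, and Section 4 concludes. Appendix A proves the theorem. Appendices B and C prove the supplementary propositions.

## 2 Literature Review

### 2.1 DAGs

#### 2.1.1 Preliminaries

The following notions are standard (Pearl, 2009). Write $pa_G(v)$ for the parents of a node $v$ in a DAG $G$. An interior node of a path is a *collider* if both of its arrows on the path point into it.

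**Definition 1 (D-Separation).** A set of nodes $K$ *blocks* a path if some interior non-collider lies in $K$, or if some collider lies outside $K$ and has no descendant in $K$. It *d-separates* two nodes outside $K$ if it blocks every path between them.

**Definition 2 (Faithfulness).** A DAG is *faithful* to a distribution $f$ if, for every set $K$ and all distinct nodes $u,v\notin K$, the relation $u\perp v\mid K$ holds under $f$ exactly when $K$ d-separates $u$ and $v$.

Hall-Hoffarth (2022) also requires that the independences of $f$ be stable under small changes in its parameters. That extra assumption will not be needed. The only tool used is the following textbook fact.

**Lemma 1 (Parental Markov Condition).** *Let $K\supseteq pa_G(v)$ and $u\notin K$. If $K\cup\{u\}$ contains neither $v$ nor any descendant of $v$, then $K$ d-separates $u$ and $v$.*

*Proof.* A path that leaves $v$ through a parent is blocked at that parent. A path that leaves through a child cannot follow the arrows all the way to $u$, so it meets a collider. The first collider and its descendants all descend from $v$, so none of them is in $K$. ∎

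#### 2.1.2 Identification

Verma and Pearl (1990) showed that two DAGs have the same d-separations exactly when they have the same adjacencies and unshielded colliders. Using a known arrow to orient an adjacent edge is the first orientation rule in Meek (1995).

For time series, Peters, Janzing and Schölkopf (2013, Theorem 1(ii)) identify a faithful graph when every series depends on its own past and there is no feedback among series. Their result does not apply here, since controls do not depend on their own past and endogenous states feed back on one another. Reale et al. (2026, Section 2.2) observe that a contemporaneous edge in a structural vector autoregression can be reversible only if its ends have the same lagged parents.

The idea of orienting an edge by a lag therefore belongs to this literature, and Theorem 1 below could also be derived from the Verma–Pearl characterisation. The contribution here is a direct argument for state-space models that needs only Lemma 1.

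### 2.2 DSGE Models

Partition $k$ observed variables into *endogenous states* $X$, *controls* $Y$ and *exogenous states* $Z$, with values $\mathbf x_t,\mathbf y_t,\mathbf z_t$ at dates $t\in\mathbb Z$. Variables in $X\cup Z$ are *states*, and variables in $X\cup Y$ are *endogenous*. A log-linear DSGE solution has the form

$$\mathbf y_t=\mathbf A\mathbf x_{t-1}+\mathbf B\mathbf z_t, \tag{1}$$

$$\mathbf x_t=\mathbf C\mathbf x_{t-1}+\mathbf D\mathbf z_t, \tag{2}$$

$$\mathbf z_t=\mathbf E\mathbf z_{t-1}+\boldsymbol\epsilon_t. \tag{3}$$

The matrix $\mathbf E$ is diagonal with entries in $(-1,1)$. The shocks are i.i.d. $N(0,\Sigma)$, with $\Sigma$ diagonal and positive definite. The set $Z$ is non-empty, since otherwise the model has no shocks.

## 3 Methodology

The graph of a model has a node $a_t$ for each variable $a$ and date $t$. Shocks lie on no path between observables and are omitted. Let

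$$S_t=\{x_{t-1}:x\in X\}\cup\{z_t:z\in Z\}.$$

**Definition 3 (State-Space DAG).** A *state-space DAG* $G$ with partition $(X,Y,Z)$ has the same arrows in every period and satisfies

$$pa_G(z_t)=\{z_{t-1}\}\ \text{ for } z\in Z,\qquad pa_G(a_t)\subseteq S_t\ \text{ for } a\in X\cup Y. \tag{4}$$

It is *full* if all these inclusions are equalities.

Thus **no arrow points backwards in time, and an arrow within a period starts at an exogenous state.**

The candidates in Hall-Hoffarth (2022, Figure 4 and Appendix A) are the full DAGs, one for each partition. In a full DAG the arrows determine the partition: the controls are the variables without children, and the exogenous states are the variables whose only parent is their own lag.

Definition 3 also allows arrows to be missing, to accommodate zeros in $\mathbf A,\dots,\mathbf D$. For these graphs I require the types to follow the same rule. This excludes only an endogenous "state" that affects nothing, or one that depends on its own lag alone and so never receives a shock.

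### 3.1 Constraint Tests

Two conditions are imposed on a candidate, each in terms of its own partition:

$$a_t\perp b_t\mid S_t\qquad\text{for all distinct } a,b\in X\cup Y, \tag{5}$$

$$x_{t-1}\perp z_t\mid \mathbf z_{t-1}\qquad\text{for all } x\in X,\ z\in Z. \tag{6}$$

The *minimum state variable* (MSV) criterion, named after that of McCallum (1999), selects from the admissible candidates those with the fewest states. The next result contains Theorem 2 of Hall-Hoffarth (2022).

**Theorem 1.** *Let $f$ be the distribution generated by a log-linearised DSGE model, or any other distribution of the observed process. Suppose that a state-space DAG $G$ is faithful to $f$. Then $G$ satisfies (5) and (6), and no other state-space DAG is faithful to $f$. In particular, among faithful state-space DAGs, $G$ is the one and only that satisfies (5), (6) and MSV.*

The proof is in Appendix A.

A search algorithm tests its candidates without knowing whether they are faithful, so one may also want MSV to compare $G$ with every partition that passes the tests. For this wider comparison, condition (5) suffices.

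**Proposition 1.** *Let $G$ be a full state-space DAG that is faithful to $f$ and has a control. Then no partition satisfying (5) has fewer states than $G$. If $G$ has at least two controls, every other partition satisfying (5) has strictly more.*

The proof is in Appendix B. The bounds on the number of controls are sharp, because declaring any one variable a control and all the others exogenous leaves (5) and (6) with nothing to test. The algorithm of Hall-Hoffarth (2022) searches only over models with at least two controls.

### 3.2 Validity of the Faithfulness Assumption

Faithfulness is a hypothesis of the original theorem, and it is a strong one. If (2) holds without error, an endogenous state $x_t$ is a function of $S_t$. It is then independent of its own children given $S_t$, so the DAG of the model is not faithful. This effect of deterministic relations is well known (Geiger, Verma and Pearl, 1990).

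The proof of Theorem 1 does not exploit this failure. It shows that distinct state-space DAGs have distinct d-separations, and so applies equally when each equation has its own disturbance. For the exact equations, identification can be obtained without faithfulness.

**Proposition 2.** *Fix non-empty $X$, $Y$ and $Z$. For Lebesgue-almost all parameters of (1)–(3) such that $\mathbf C$ has spectral radius below one, the stationary solution has the following property. The true partition satisfies (5) and (6). Any other partition that does so has either more states, or equally many states and more exogenous states.*

The proof is in Appendix C. This ranking is the one used by the algorithm of Hall-Hoffarth (2022), and its second clause is necessary. If $\mathbf C$ is invertible, then $\mathbf y_t$ is a function of $(\mathbf x_t,\mathbf z_t)$, so the partition that declares every state exogenous satisfies both (5) and (6). That partition is the second model to survive in that paper's large-sample New Keynesian experiment.

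Proposition 2 concerns freely varying coefficients. Cross-equation restrictions may place a particular structural model in the exceptional set.

## 4 Conclusion

A faithful state-space DAG is unique because time orients the arrows between periods, and the lags of the exogenous states orient the arrows within them. The independence tests and the MSV criterion become necessary only when the rivals are not known to be faithful. In exact models they identify the true partition for almost all parameters, provided that ties are broken in favour of fewer exogenous states.

## A Proof of Theorem 1

Conditions (5) and (6) follow from Lemma 1, with $v=a_t$ and $v=z_t$ respectively.

Let $H$ also be a faithful state-space DAG, and suppose that an arrow $u\to a_t$ of $G$ is missing from $H$. An arrow cannot be blocked, so $u$ and $a_t$ are dependent given $pa_H(a_t)$. By Lemma 1, $u$ must descend from $a_t$ in $H$. Neither graph points backwards in time, so $u=z_t$ for some variable $z\ne a$. Arrows within a period start at exogenous states, so $z$ is exogenous in $G$ and $a$ is exogenous in $H$. Lemma 1 applied to $H$ now gives

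$$a_t\perp z_{t-1}\mid a_{t-1}.$$

But $G$ contains the path $z_{t-1}\to z_t\to a_t$, which $a_{t-1}$ does not block. This is a contradiction.

Hence every arrow of $G$ is in $H$, and by symmetry $G=H$. As the only faithful candidate, $G$ is also the one with the fewest states. ∎

## B Proof of Proposition 1

Let a partition $(X',Y',Z')$, with conditioning set $S'_t$, satisfy (5). If it has at most one endogenous variable, it has at least $k-1$ states and both claims hold. Assume that it has at least two. By faithfulness, $S'_t$ d-separates in $G$ the time-$t$ nodes of any two variables in $X'\cup Y'$.

Some $a\in X'\cup Y'$ is endogenous in $G$. Otherwise $X'\cup Y'\subseteq Z$, so a control $y$ of $G$ lies in $Z'$. For distinct $b,c\in X'\cup Y'$, the path $b_t\to y_t\leftarrow c_t$ would then be unblocked.

Take any other $b\in X'\cup Y'$. It is also endogenous in $G$, since otherwise $G$ would contain the arrow $b_t\to a_t$. Every $s\in S_t$ is therefore the middle of a path $a_t\leftarrow s\to b_t$, which $S'_t$ must block. (This is the backdoor idea in Case 3 of the original proof.) Thus $S_t\subseteq S'_t$, that is, $X\subseteq X'$ and $Z\subseteq Z'$. The partition either is that of $G$ or has more states. ∎

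## C Proof of Proposition 2

Let $m=|X|+|Z|$, so that $|X|<m<k$. All variables are centred and jointly Gaussian, so conditional independence means that projection residuals are uncorrelated. The true partition satisfies (5) because its residuals vanish, and (6) because $\boldsymbol\epsilon_t$ is independent of the past.

**Generic properties.** The following hold for almost all parameters.

* **(a)** Any $m$ observables of the same date are linearly independent.
* **(b)** $\operatorname{Cov}(\mathbf x_{t-1},y_t\mid\mathbf z'_{t-1})\neq0$ for every $y\in Y$ and every $Z'\subseteq Y\cup Z$ with $|Z'|=|Z|$.

The vector $(\mathbf x_{t-1},\mathbf z_t)$ is a stable first-order autoregression, so its covariance matrix is the unique solution of a linear system with coefficients polynomial in the parameters. Properties (a) and (b) therefore require finitely many rational functions of the parameters to be non-zero. It suffices to find one point at which they all are.

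Take $\mathbf E=0$ and $\Sigma=I$. Choose the remaining matrices so that every square minor of

$$\begin{pmatrix}\mathbf A&\mathbf B\\ \mathbf C&\mathbf D\end{pmatrix}$$

is non-zero and $(\mathbf D,\mathbf C\mathbf D,\dots,\mathbf C^{|X|-1}\mathbf D)$ has rank $|X|$. Each requirement excludes only a proper algebraic subset. For the rank requirement, this is seen by taking $\mathbf C$ diagonal with distinct entries and $\mathbf D$ with a column of ones, which gives a Vandermonde matrix.

At this point $\mathbf z_t=\boldsymbol\epsilon_t$ and $\mathbf x_{t-1}=\sum_{j\ge0}\mathbf C^j\mathbf D\boldsymbol\epsilon_{t-1-j}$, so the elements of $S_t$ are linearly independent. The determinant expressing any $m$ time-$t$ observables in terms of $S_t$ is, up to sign, one of the minors above. This proves (a). The covariance in (b) equals $\operatorname{Var}(\mathbf x_{t-1}\mid\mathbf z'_{t-1})\mathbf A_y^{\top}$, where $\mathbf A_y\ne0$ is the row of $\mathbf A$ for $y$. The conditional variance is invertible by (a), which proves (b).

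**Identification.** Assume (a) and (b). Let $(X',Y',Z')$ satisfy (5) and (6) and have at most $m$ states. For each variable $a$, let $r_a$ be the residual of $a_t$ after projection on $S'_t$. These residuals are pairwise uncorrelated, by (5) and because $r_a=0$ for $a\in Z'$.

By (a), any $m$ time-$t$ observables form a basis of $\operatorname{span}S_t$. Since $k>m$, each observable is a linear combination of the others, and the same then holds for the residuals. Each $r_a$ is therefore uncorrelated with itself, and so is zero. It follows that $\operatorname{span}S'_t\supseteq\operatorname{span}S_t$. Comparing dimensions, the rival has exactly $m$ states and the two spans coincide.

For $a\in X'$ we can thus write $a_{t-1}=\alpha\mathbf x_{t-1}+\beta\mathbf z_t$. Taking covariances with $\boldsymbol\epsilon_t$ gives $\beta\Sigma=0$, so $\beta=0$. As $|X|+1\le m$, property (a) forces $a\in X$. Hence $X'\subseteq X$ and $|Z'|\ge|Z|$.

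Finally, suppose that $|Z'|=|Z|$. Then $X'=X$, and (6) together with (b) shows that $Z'$ contains no member of $Y$. So $Z'=Z$, and the rival is the true partition. ∎
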